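# Regression under demographic parity via unlabeled post-processing: the exact trade-off in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the post-processing of a regression function towards demographic parity from $T$ unlabeled observations, when the sensitive attribute is unavailable at prediction time. Chzhen, Hebiri and Taturyan (2024) obtained an excess risk of order $T^{-1/2}$, up to norms of dual variables, with unfairness measured atom by atom on a grid. We keep their fairness rate, reduce the excess risk to $T^{-1}$ and remove the dual variables. We then control unfairness on all events simultaneously. For signals bounded by $B$, the smallest total variation unfairness compatible with excess risk $\Delta$ is of order $(B^2/\Delta)^{1/4}T^{-1/2}$. For $K$ groups of equal size, we show that the exact asymptotic constant is $0.292\ldots\times\sqrt{K-1}$. In particular, the best joint rate for risk and unfairness is $T^{-2/5}$. The rates are also attained for unbounded signals of finite, unknown variance.

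## 1 Introduction

Demographic parity asks that a prediction be independent of a sensitive attribute. When the predictor may use the attribute, the optimal fair regression function is given by a Wasserstein barycenter (Chzhen et al., 2020b; Le Gouic et al., 2020). When it may not, which is called *unawareness*, much less is known.

The closest work to ours is Chzhen, Hebiri and Taturyan (2024), hereafter CHT. They restrict predictions to about $\sqrt T$ grid points and find a nearly stationary point of a smoothed dual problem. Their main theorem bounds the excess risk and the violation of parity at the individual grid points. Both bounds have order $T^{-1/2}$ and involve norms of dual variables.

Parity at each point of a fine grid is a weak form of independence. Suppose that two equal groups receive predictions uniformly distributed on the negative and on the positive half of the grid. Every atom then has a gap below $T^{-1/2}$, although the prediction reveals the group. The total variation distance excludes such examples, since it bounds the disparity of every decision based on the prediction. In that distance, the theorem of CHT gives at best $T^{-1/4}$.

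Chzhen, Hebiri and Taturyan (2025) extend the dual method to general constraints on finitely many actions, under Slater's condition. For two groups, Divol and Gaucher (2024) characterize the optimal unaware predictor by optimal transport. Generali Lince et al. (2026) do so under Wasserstein and total variation penalties, and propose an estimator. For online convex optimization with a stochastic constraint, Yu, Lee and Lee (2026) remove Slater's condition. To our knowledge, the optimal statistical trade-off between risk and total variation unfairness was unknown, even under awareness.

**Contributions.** **i)** We give a one-pass algorithm that improves the main theorem of CHT in its own criterion, also controls total variation, and needs no bound on the signal. **ii)** We refine it to obtain an explicit leading constant in total variation. **iii)** We prove a lower bound that matches the rate for all group proportions and the constant for equal proportions. On a somewhat larger class of signals and a smaller range of $\Delta$, it matches the constant for all proportions.

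**Organization.** Section 2 sets up the problem, Section 3 explains the method, Section 4 gives the algorithms and Section 5 states the guarantees. The proofs are in the appendix.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $a_+=\max(a,0)$. The Euclidean and Frobenius norms are $\|\cdot\|$. The total variation norm of a signed measure is $\|\cdot\|_1$, and measures on a grid are identified with vectors. The symbol $\mathbb E$ integrates over a new individual, and $\mathbf E$ over the sample and the randomness of training. The Epanechnikov density of variance $d$ is
$$k_d(u)=\frac{3}{4\sqrt{5d}}\Big(1-\frac{u^2}{5d}\Big)_+ ,\qquad\text{so that}\qquad \int k_d^2=\frac{c_0}{\sqrt d},\quad c_0=\frac3{5\sqrt5}.$$
We let $c_1=0.797\ldots$ be the mean absolute value of a standard normal variable and put
$$c_\star=c_1\sqrt{c_0/2}=0.292\ldots$$

## 2 Problem setup

Let $(X,S,Y)$ be a feature vector, a sensitive attribute in $[K]$ with $K\ge2$, and a real output. Put
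$$\eta(x)=\mathbb E[Y\mid X=x],\quad p_s=\mathbb P(S=s)>0,\quad \tau_s(x)=\mathbb P(S=s\mid X=x),\quad t_s(x)=\frac{\tau_s(x)}{p_s}-1 .$$
We assume $\mathbb E\eta(X)^2<\infty$. As in the main theorem of CHT, $\eta$, $\tau$ and $p$ are given, and we observe i.i.d. copies $X_1,\dots,X_T$ of $X$. Let $p_{\min}=\min_sp_s$ and
$$\sigma_s^2=\frac{1-p_s}{p_s},\qquad \sigma^2=\sum_s\sigma_s^2,\qquad \bar\sigma=\sum_sp_s\sigma_s,\qquad \kappa^2=\sum_sp_s^{-2}.$$
Then $\mathbb Et_s^2\le\sigma_s^2$, because $\tau_s^2\le\tau_s$. The vector $t=(t_s)_s$ satisfies $\|t\|\le\kappa$.

A randomized predictor is a Markov kernel $\pi$, with prediction $\widehat Y\sim\pi(\cdot\mid X)$ and risk $\mathcal R(\pi)=\mathbb E(\widehat Y-\eta(X))^2$. Its *gap* for group $s$ is the signed measure
$$g^\pi_s(A)=\mathbb P(\widehat Y\in A\mid S=s)-\mathbb P(\widehat Y\in A)=\mathbb E[\pi(A\mid X)t_s(X)].$$
We measure unfairness by
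$$\mathcal U_s(\pi)=\tfrac12\|g_s^\pi\|_1=\sup_A|g_s^\pi(A)|,\qquad \mathcal U(\pi)=\sum_sp_s\,\mathcal U_s(\pi).$$
Thus $\mathcal U$ is the total variation distance between the law of $(\widehat Y,S)$ and the product of its marginals.

Fix $B\in(0,\infty]$ and levels $\varepsilon,\delta\in[0,1]^K$. Let $\Pi$ be the set of predictors with $|\widehat Y|\le B$ such that, for every $s$,
$$|g_s^\pi(I)|\le\varepsilon_s\ \text{ for all intervals }I,\qquad \|g^\pi_s\|_1\le2\delta_s .$$
This set contains the constants in $[-B,B]$. The benchmark is $\mathcal R^\star=\inf_{\Pi}\mathcal R$. The case $\varepsilon=\delta=0$ is exact demographic parity.

For predictors on a grid, the criterion of CHT is
$$\mathcal V(\pi)^2=\sum_{s,y}\big(|g_s^\pi(y)|-\varepsilon_s\big)_+^2 .$$
Assuming $|\eta|\le B<\infty$ and using the mesh $B/\sqrt T$, they prove
$$\mathbf E^{1/2}\mathcal V(\hat\pi)^2\le\tilde O(\Theta_T),\qquad 
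\mathbf E\mathcal R(\hat\pi)\le\mathcal R^\star_{\rm KS}+\tilde O\Big(\Theta_T\,\mathbf E^{1/2}\|\hat\Lambda\|^2+\frac B{\sqrt T}\Big),\tag{1}$$
where $\Theta_T=\frac\sigma{\sqrt T}(1+\frac\sigma{\sqrt T}\|\Lambda^\star\|)$ and $\tilde O$ hides logarithms. Here $\Lambda^\star$ and $\hat\Lambda$ are the optimal and the estimated dual variables. Their benchmark $\mathcal R^\star_{\rm KS}$ is the best risk of a deterministic predictor in $[-B,B]$ with Kolmogorov–Smirnov gaps at most $\varepsilon_s/2$. When $\delta_s=1$ for all $s$, these predictors belong to $\Pi$, so $\mathcal R^\star\le\mathcal R^\star_{\rm KS}$.

**Remark 2.1.** We bound $\mathbf E\,\mathcal U_s(\hat\pi)$, with the expectation outside the norm. This is the unfairness of the predictor that is deployed. Gaps of opposite signs on different training samples do not cancel.

## 3 Our methodology

**Discretization costs the square of the mesh.** For $H>0$, let $\Phi_H$ be the kernel that sends $y$ to $w\in H\mathbb Z$ with probability $\varphi^H_w(y)=(1-|y-w|/H)_+$. It acts on predictors and on signed measures.

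**Lemma 3.1 (Rounding).** *For every $\pi$, we have $\mathcal R(\Phi_H\pi)\le\mathcal R(\pi)+H^2/4$. The gap of $\Phi_H\pi$ is $\Phi_Hg^\pi_s$, and*
$$\|\Phi_Hg_s^\pi\|_1\le\|g_s^\pi\|_1,\qquad |\Phi_Hg_s^\pi(w)|\le\sup_{I\text{ interval}}|g_s^\pi(I)|.$$

An excess risk $\Delta$ therefore calls for about $L=B/\sqrt\Delta$ grid points. Estimating $L$ probabilities costs $\sqrt{L/T}$ in total variation, and this will be the optimal rate. We work on the grid $\mathcal Y=h\mathbb Z\cap(-B-h,B+h)$.

**Dual variables are replaced by bets.** A *bet* is a measurable function $a(y,x)\in[-\frac12,\frac12]$ such that $\mathbb E\,a(\widehat Y,X)\le0$ whenever $\widehat Y$ is drawn from $\Phi_h\pi$ with $\pi\in\Pi$. An *auditor* chooses at each round $i$ a bet $a_i$ that depends on $\mathcal F_{i-1}$, the $\sigma$-field of $X_1,\dots,X_{i-1}$.

Consider $n$ rounds and $J\ge2$ auditors, each with initial capital $W^j_0=1$. We penalize the loss by their gains:
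$$f_i(x)=\operatorname*{arg\,min}_{y\in\mathcal Y}\Big\{(y-\eta(x))^2+\frac{nh^2}{2J}\sum_{j=1}^JW^j_{i-1}a^j_i(y,x)\Big\},\tag{2}$$
$$y_i=f_i(X_i),\qquad W_i^j=W^j_{i-1}\big(1+a_i^j(y_i,X_i)\big),\qquad \hat\pi(A\mid x)=\frac1n\sum_{i=1}^n\mathbb 1\{f_i(x)\in A\}.\tag{3}$$
Ties go to the smallest $y$. Our bets will be constant in $y$ outside a finite set, so the minimum exists even if $B=\infty$.

**Lemma 3.2 (Risk and capital).** *Let $\ell=\log\big(2J(1+\mathcal R^\star/h^2)\big)$. For any auditors, $\mathbf E\mathcal R(\hat\pi)\le\mathcal R^\star+h^2$. Moreover, the realized bets $a_i=a_i^j(y_i,X_i)$ of each auditor satisfy*
$$\mathbf E^{1/2}\Big(\sum_{i=1}^n(a_i-a_i^2)\Big)_+^2\le3\ell .$$

So no auditor gains much, and any form of unfairness from which an auditor could profit is small.

**Smoothing and rebalancing give the constant.** Among densities of a given variance, $k_d$ has the smallest $L^2$ norm. It is therefore the best noise for hiding sampling error. To leave only the sampling error of the full data, we fit a pilot predictor on a small part of the sample and estimate its gap on the rest. We then cancel the estimated gap by sending a small, $t(x)$-dependent fraction of the predictions to a much coarser grid, on which the pilot is already nearly fair. Both perturbations are centered, so they cost only their variance.

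**Relation to earlier methods.** Discretization for fair regression is due to Agarwal et al. (2019) and Chzhen et al. (2020a), and unbiased rounding is standard. Predicting against a gambler is the idea of defensive forecasting (Vovk et al., 2005). Chugg et al. (2023) audit fairness by betting, and Cutkosky and Orabona (2018) split an iterate into a capital and a direction. Lemma 3.2 is close to the exponential-potential arguments of Sinha and Vaze (2024) and Yu et al. (2026). The kernel calculations follow Epanechnikov (1969) and Devroye and Györfi (1985). The main new steps are the rebalancing argument, which allows degenerate conditional covariances of $t(X)$, and the matching lower bound.

## 4 Proposed algorithm

Assume $n\ge1/p_{\min}$ and put $\gamma_s=\frac18\sqrt{p_s/n}$. We use three kinds of auditors, each with a state $z_i$ that starts at $z_1=0$. Their updates are standard: coordinate-wise AdaGrad (Duchi et al., 2011), proximal gradient steps, and follow-the-leader for quadratic losses (Hazan et al., 2007).

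**Variation auditor for group $s$ at scale $H$.** The state lies in $[-1,1]^{H\mathbb Z}$ and the bet is
$$a_i(y,x)=\gamma_s\Big(t_s(x)\sum_w\varphi_w^H(y)z_i(w)-2\delta_s\Big).$$
Put $G_i(w)=\varphi^H_w(y_i)t_s(X_i)$ and $V_i(w)=\sum_{i'\le i}G_{i'}(w)^2$. Then $z_{i+1}(w)$ is the projection of $z_i(w)+G_i(w)/\sqrt{V_i(w)}$ on $[-1,1]$, with $0/0=0$.

**Atom auditor for group $s$.** The state lies in the Euclidean unit ball of $\mathbb R^{\mathcal Y}$ and the bet is
$$a_i(y,x)=\gamma_s\big(t_s(x)z_i(y)-\min\{\varepsilon_s\|z_i\|_1,3\}\big).$$
With $G_i(y)=\mathbb 1\{y_i=y\}t_s(X_i)$, the next state maximizes
$$\langle z,G_i\rangle-\varepsilon_s\|z\|_1-\|z-z_i\|^2/(2\gamma_s)$$
over the ball. This is soft thresholding followed by a projection.

**Quadratic auditor, for $\varepsilon=\delta=0$.** Let $\mathcal Z=\{z\in\mathbb R^K:\|z\|\le1/(2\kappa)\}$. The bet is $a_i(y,x)=\langle z_i(y),t(x)\rangle$, where $z_i(y)$ maximizes over $\mathcal Z$ the function
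$$F^y_{i-1}(z)=\sum_{i'<i:\ y_{i'}=y}\Big(\langle z,t(X_{i'})\rangle-\langle z,t(X_{i'})\rangle^2\Big)-\kappa^2\|z\|^2 .$$
To state its guarantee, define $\chi(b,A)=\max_{z\in\mathcal Z}\{\langle z,b\rangle-z^\top Az\}$ and
$$\tilde g(y)=\frac1n\sum_{i\le n}\mathbb 1\{y_i=y\}t(X_i),\qquad\tilde\Sigma(y)=\frac1n\sum_{i\le n}\mathbb 1\{y_i=y\}t(X_i)t(X_i)^\top.\tag{4}$$

**Lemma 4.1 (Guarantees of the auditors).** *The three rules define bets. Whenever the corresponding auditor takes part in (2)–(3), the following holds, with $C$ an absolute constant.*

*(a) Variation auditor:*
$$\mathbf E\|\Phi_Hg_s^{\hat\pi}\|_1\le2\delta_s+\frac{C\ell}{\sqrt{p_sn}}+\frac4n\sum_w\sqrt{\mathbf EV_n(w)},\qquad\text{and}\qquad\sum_w\mathbf EV_n(w)\le\frac{2n}{p_s}.$$

*(b) Atom auditor:*
$$\mathbf E\sum_y(|g_s^{\hat\pi}(y)|-\varepsilon_s)_+^2\le \frac{C\ell^2}{p_sn}.$$

*(c) Quadratic auditor, if $N=|\mathcal Y|<\infty$:*
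$$\mathbf E\sum_y\chi(\tilde g(y),\tilde\Sigma(y))\le\frac{3\ell+N+NK\log(1+n/N)}n .$$

> **Algorithm 1** (input $h,B,\varepsilon,\delta$). Run (2)–(3) for $n=T$ rounds with $J=2K$ auditors: for each group, the atom auditor and the variation auditor at scale $h$. Return $\hat\pi$.

For finite $B$, a round takes $O(K|\mathcal Y|)$ operations.

> **Algorithm 2** (input $\Delta$ and $B<\infty$, with $\varepsilon=\delta=0$).
>
> 1. Set $L=B/\sqrt\Delta$ and $r=\lfloor\min(L,T/L)^{1/16}\rfloor$. Set $n=\lceil T/r\rceil$, $h=\sqrt\Delta/r$, $H=r^2\sqrt\Delta$, $\theta=r^{-5}$ and $k=k_{(1-1/r)\Delta}$.
> 2. *Pilot.* Run (2)–(3) on $X_1,\dots,X_n$ with the quadratic auditor and the $K$ variation auditors at scale $H$. Call the result $\pi_0$.
> 3. *Rebalancing.* Draw $Z_i\sim\pi_0(\cdot\mid X_i)$ independently for $i>n$. Define $\hat g,\hat\Sigma$ as in (4), averaging over these $T-n$ pairs. For $y\in\mathcal Y$, let $\hat\beta_y$ be the shortest minimizer of $\|\hat g(y)-\hat\Sigma(y)\beta\|$ over $\|\beta\|\le\theta/\kappa$.
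> 4. *Prediction at $x$.* Draw $Z\sim\pi_0(\cdot\mid x)$. With probability $(1-\theta)(1-\langle\hat\beta_Z,t(x)\rangle)$, output $Z$ plus independent noise of density $k$. Otherwise, output the rounding of $Z$ by $\Phi_H$.

The probability in step 4 lies in $[1-2\theta,1]$, because $|\langle\hat\beta_Z,t(x)\rangle|\le\theta$.

## 5 Theoretical guarantees

**Theorem 5.1 (Finite-sample bounds).** *Let $B\in(0,\infty]$, $\varepsilon,\delta\in[0,1]^K$, $h>0$ and $T\ge1/p_{\min}$. Put $\ell=\log(4K(1+\mathcal R^\star/h^2))$ and $v=\operatorname{Var}\eta(X)$. For an absolute constant $C$ and all $s$, Algorithm 1 satisfies*
$$\mathbf E\mathcal R(\hat\pi)\le\mathcal R^\star+h^2,\qquad\mathbf E^{1/2}\mathcal V(\hat\pi)^2\le\frac{C\sigma\ell}{\sqrt T},\qquad\mathbf E\,\mathcal U_s(\hat\pi)\le\delta_s+C\,\frac{\sqrt{N_s}+\ell}{\sqrt{p_sT}} .$$
*Here $N_s=1+B/h$ if $B<\infty$, and $N_s=\sqrt{(1+v/h^2)/p_s}$ if $B=\infty$.*

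To compare with (1), take $|\eta|\le B$, $\delta_s=1$ and $h=B/\sqrt T$. Then $\ell\le\log(4K(1+T))$. On the same grid and for every $\varepsilon$, including zero, the dual variables disappear and the excess risk is at most $B^2/T$.

The table gives the orders in $T$ for $\varepsilon=\delta=0$. The first row assumes bounded dual variables and omits logarithms. Its last entry follows from (1) by Cauchy–Schwarz.

| | excess risk | $\mathcal V$ | total variation |
|---|---|---|---|
| CHT | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/4}$ |
| $h=BT^{-1/2}$ | $T^{-1}$ | $T^{-1/2}\log T$ | $T^{-1/4}$ |
| $h=BT^{-1/4}$ | $T^{-1/2}$ | $T^{-1/2}\log T$ | $T^{-3/8}$ |
| $h=BT^{-1/5}$ | $T^{-2/5}$ | $T^{-1/2}\log T$ | $T^{-2/5}$ |

With $B=\infty$ we have $\mathcal R^\star\le v$, so the same orders hold for every signal of finite variance, and the algorithm does not use $v$. This removes the knowledge of $B$, which CHT name as their main theoretical limitation.

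In the next three statements $\varepsilon=\delta=0$ and $B<\infty$, and $L,r$ are as in Algorithm 2.

**Theorem 5.2 (Sharp upper bound).** *Assume $|\eta|\le B/p_{\min}$ and $r\ge1/p_{\min}$. Algorithm 2 satisfies $\mathbf E\mathcal R(\hat\pi)\le\mathcal R^\star+\Delta$ and, for all $s$,*
$$\mathbf E\,\mathcal U_s(\hat\pi)\le\Big(c_\star+\frac{C_p}{\sqrt r}\Big)\frac{\sigma_s}{\sqrt T}\Big(\frac{B^2}\Delta\Big)^{1/4},$$
*where $C_p$ depends only on $p$.*

Let $\mathcal P(B')$ be the class of laws with group proportions $p$ and $|\eta|\le B'$. Call a procedure *$\Delta$-accurate* if $\mathbf E\mathcal R(\hat\pi)\le\mathcal R^\star+\Delta$ throughout this class, and define
$$\mathfrak U_{B'}(T,\Delta)=\inf_{\hat\pi\ \Delta\text{-accurate}}\ \sup_{\mathcal P(B')}\ \mathbf E\,\mathcal U(\hat\pi).$$
The procedures know $\eta,\tau,p$, may be randomized, and may return any kernel.

Put $\lambda_{ss}=1-p_s$ and $\lambda_{sa}=p_sp_a/(1-p_s)$ for $a\ne s$, and let
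$$\lambda_a=\frac1{\bar\sigma}\sum_sp_s\sigma_s\lambda_{sa},\qquad\varrho(p)=\Big(\sum_a\lambda_a^{4/5}p_a^{1/5}\Big)^{5/4}.$$
The $\lambda_a$ sum to one, so $p_{\min}^{1/4}\le\varrho(p)\le1$. For equal groups $\varrho(p)=1$, and for $p=(0.2,0.8)$ it is about $0.84$.

**Theorem 5.3 (Lower bound).** *Fix $p$, and let $T\to\infty$ with $\Delta/B^2\to0$ and $T^2\Delta/B^2\to\infty$.*

*(a) We have*
$$\mathfrak U_B(T,\Delta)\ge(1-o(1))\,\varrho(p)\,c_\star\frac{\bar\sigma}{\sqrt T}\Big(\frac{B^2}\Delta\Big)^{1/4}.$$

*(b) If also $T^{2/5}\Delta/B^2\to\infty$, then $\mathfrak U_{B/p_{\min}}(T,\Delta)$ satisfies the same bound without the factor $\varrho(p)$.*

*Both bounds hold even on the laws for which $S$ and $Y$ are known functions of $X$.*

Part (b) matches Theorem 5.2 for every $p$. Under the assumption $|\eta|\le B$ of CHT, we obtain the following.

**Corollary 5.4 (The exact trade-off).** *For $K$ equal groups, in the regime of Theorem 5.3(a),*
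$$\boxed{\ \mathfrak U_B(T,\Delta)=(1+o(1))\,c_\star\sqrt{\frac{K-1}T}\,\Big(\frac{B^2}\Delta\Big)^{1/4}.\ }$$
*For every fixed $p$, the quantity*
$$T^{2/5}\inf_{\hat\pi}\sup_{\mathcal P(B)}\max\Big\{\frac{\mathbf E\mathcal R(\hat\pi)-\mathcal R^\star}{B^2},\ \mathbf E\,\mathcal U(\hat\pi)\Big\}$$
*has all its limit points between $(\varrho(p)c_\star\bar\sigma)^{4/5}$ and $(c_\star\bar\sigma)^{4/5}$.*

Hence no method attains $T^{-1/2}$ for both risk and total variation. Each of the last three rows of the table has the optimal total variation rate for its excess risk. For equal groups, access to $S$ would not even improve the constant.

**Extension to unknown $\eta$ and $\tau$.** Let $\hat\eta$ and $\hat\tau$ be built on independent data, with $\hat\tau$ in the simplex, and treat them as fixed. Put $\hat t_s=\hat\tau_s/p_s-1$ and $e_0=\mathbb E^{1/2}(\hat\eta-\eta)^2<\infty$.

**Proposition 5.5.** *Suppose that numbers $e_s\le1$ with $\mathbb E|\hat t_s-t_s|\le e_s$ are known. Under the conditions of Theorem 5.1, run Algorithm 1 with $\hat\eta,\hat\tau$ and the levels $\varepsilon_s+e_s$ and $\delta_s+e_s/2$. Then*
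$$\sqrt{\mathbf E\mathcal R(\hat\pi)}\le\sqrt{\mathcal R^\star+h^2}+2e_0,\qquad\mathbf E\,\mathcal U_s(\hat\pi)\le\delta_s+e_s+C\frac{\sqrt{N_s}+\ell}{\sqrt{p_sT}},$$
*where $\ell$ and $N_s$ are computed with $(\sqrt{\mathcal R^\star}+e_0)^2$ and $\operatorname{Var}\hat\eta(X)$ in place of $\mathcal R^\star$ and $v$.*

## 6 Conclusion

In total variation, fair post-processing has the rate $T^{-2/5}$ and the optimal kernel of classical density estimation, although no smoothness is assumed. The curvature of the squared loss plays the role of the two derivatives.

**Limitations.** The lower bounds concern the benchmark of exact parity. For unequal groups and $|\eta|\le B$, the constant is determined only up to the factor $\varrho(p)$. Our predictor mixes all the iterates, so it requires storing the pairs $(y_i,t(X_i))$, whereas CHT store one dual vector. Proposition 5.5 needs a bound on the error of $\hat\tau$. The remainder in Theorem 5.2 decays slowly and has not been optimized, and we report no experiments.

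## References

- Agarwal, Dudík, Wu (2019). Fair regression: quantitative definitions and reduction-based algorithms. ICML.
- Chugg, Cortes-Gomez, Wilder, Ramdas (2023). Auditing fairness by betting. arXiv:2305.17570.
- Chzhen, Denis, Hebiri, Oneto, Pontil (2020a). Fair regression via plug-in estimator and recalibration with statistical guarantees. NeurIPS.
- Chzhen, Denis, Hebiri, Oneto, Pontil (2020b). Fair regression with Wasserstein barycenters. NeurIPS.
- Chzhen, Hebiri, Taturyan (2024). Regression under demographic parity constraints via unlabeled post-processing. arXiv:2407.15453.
- Chzhen, Hebiri, Taturyan (2025). Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.
- Cutkosky, Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. COLT.
- Devroye, Györfi (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley.
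- Divol, Gaucher (2024). Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.
- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. JMLR 12.
- Epanechnikov (1969). Non-parametric estimation of a multivariate probability density. Theory Probab. Appl. 14.
- Generali Lince, Divol, Flamary, Gaucher, Loiseau (2026). Geometry of relaxed fair regression: a unified framework for aware and unaware settings. arXiv:2605.28233.
- Goldstein (2010). Bounds on the constant in the mean central limit theorem. Ann. Probab. 38, 1672–1689.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. Machine Learning 69.
- Le Gouic, Loubes, Rigollet (2020). Projection to fairness in statistical learning. arXiv:2005.11720.
- Sinha, Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS.
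- Vovk, Takemura, Shafer (2005). Defensive forecasting. arXiv:cs/0505083.
- Yu, Lee, Lee (2026). Constrained online convex optimization without Slater's condition. arXiv:2606.31480.

## A Proofs for results in Section 3

**Proof of Lemma 3.1.** Given $X$ and the unrounded prediction, the rounding error is centered and has variance at most $H^2/4$. This gives the risk bound. The gap is linear in $\pi$, and Markov kernels contract $\|\cdot\|_1$. Finally, $\varphi_w^H(y)=\int_0^1\mathbb 1\{|y-w|<Hu\}\,du$ is an average of indicators of intervals. ∎

**Proof of Lemma 3.2.** Fix $\pi\in\Pi$. The minimum in (2) is at most the average of the objective under $\Phi_h\pi(\cdot\mid x)$. Since $X_i$ is independent of $\mathcal F_{i-1}$ and the capitals are positive, the definition of a bet and Lemma 3.1 give
$$\mathbf E\Big[(y_i-\eta(X_i))^2+\frac{nh^2}{2J}\sum_j(W^j_i-W^j_{i-1})\ \Big|\ \mathcal F_{i-1}\Big]\le\mathcal R(\pi)+\frac{h^2}4 .$$
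Average over $i$ and take the infimum over $\pi$:
$$\mathbf E\mathcal R(\hat\pi)+\frac{h^2}{2J}\sum_j\mathbf EW_n^j\le\mathcal R^\star+\frac{3h^2}4 .$$
This proves the risk bound and $\mathbf EW^j_n\le e^\ell$. By Markov's inequality, $\log W_n^j$ exceeds $\ell+x$ with probability at most $e^{-x}$. Hence $\mathbf E^{1/2}(\log W^j_n)_+^2\le\ell+\sqrt2\le3\ell$, since $\ell\ge1$. We conclude with $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$. ∎

## B Analysis of the auditors

We prove Lemma 4.1. For the first two auditors, we use only
$$|t_s|\le1/p_s,\qquad\mathbb Et_s^2\le2/p_s,\qquad\mathbb E|t_s|\le3,\qquad0\le\delta_s\le3/2,\qquad\varepsilon_s\ge0.\tag{5}$$

**The rules define bets.** The first two are bounded by $\gamma_s(1/p_s+3)\le1/(2\sqrt{p_sn})\le\frac12$. The third is bounded by $\frac12$ by the choice of $\mathcal Z$. Let $\pi\in\Pi$ and $g=\Phi_hg_s^\pi$. By Lemma 3.1,
$$\langle z,\Phi_Hg\rangle\le2\delta_s\ \text{ if }\|z\|_\infty\le1,\qquad \langle z,g\rangle\le\min\{\varepsilon_s\|z\|_1,\mathbb E|t_s|\}\ \text{ if }\|z\|\le1 .$$
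If $\delta=0$, all gaps of $\Phi_h\pi$ vanish. So each rule has nonpositive mean.

**A common estimate.** For the first two auditors, put $b_i=a_i(y_i,X_i)/\gamma_s$, so that $|b_i|\le|t_s(X_i)|+3$. Since $\mathbb Et_s^4\le2/p_s^3$ and $np_s\ge1$,
$$\mathbf E^{1/2}\Big(\sum_it_s(X_i)^2\Big)^2\le\frac{2n}{p_s}+\sqrt{\frac{2n}{p_s^3}}\le\frac{4n}{p_s}.\tag{6}$$
Write $\sum b_i=\gamma_s^{-1}\sum(a_i-a_i^2)+\gamma_s\sum b_i^2$. Lemma 3.2 and (6) give
$$\mathbf E^{1/2}\Big(\sum_ib_i\Big)_+^2\le C\ell\sqrt{n/p_s}.\tag{7}$$
In (a) and (b), let $Q=\sum_iG_i$.

**Proof of (a).** Fix $w$ and omit it from the notation. For $u\in[-1,1]$, nonexpansiveness of the projection gives
$$(u-z_i)G_i\le\frac{\sqrt{V_i}}2\big((u-z_i)^2-(u-z_{i+1})^2\big)+\frac{G_i^2}{2\sqrt{V_i}}.$$
By summation by parts, the first terms sum to at most $2\sqrt{V_n}$. The second terms sum to at most $\sqrt{V_n}$. Taking $u=\operatorname{sign}Q(w)$ and summing over $w$,
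$$\|Q\|_1\le2\delta_sn+\sum_ib_i+3\sum_w\sqrt{V_n(w)}.$$
By (3), $n\Phi_Hg_s^{\hat\pi}=\sum_i\mathbf E[G_i\mid\mathcal F_{i-1}]$. Orthogonality of martingale increments therefore yields
$$\mathbf E\big(Q(w)-n\Phi_Hg_s^{\hat\pi}(w)\big)^2\le\mathbf EV_n(w).\tag{8}$$
The first claim follows from (7), (8) and Jensen's inequality. The second follows from $\sum_w(\varphi^H_w)^2\le1$.

**Proof of (b).** The objective defining $z_{i+1}$ is strongly concave, and
$$\langle z_{i+1}-z_i,G_i\rangle\le\frac{\|z_{i+1}-z_i\|^2}{2\gamma_s}+\frac{\gamma_s}2\|G_i\|^2 .$$
Hence, for every finitely supported $z$ in the unit ball,
$$\langle z,G_i\rangle-\varepsilon_s\|z\|_1\le\langle z_i,G_i\rangle-\varepsilon_s\|z_{i+1}\|_1+\frac{\gamma_s}2\|G_i\|^2+\frac{\|z-z_i\|^2-\|z-z_{i+1}\|^2}{2\gamma_s}.$$
Sum over $i$, use $z_1=0$ to shift the index in the penalty, and maximize over $z$:
$$\big\|(|Q|-n\varepsilon_s)_+\big\|\le\sum_ib_i+\frac{\gamma_s}2\sum_it_s(X_i)^2+\frac1{2\gamma_s}.$$
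As in (8), $\mathbf E\|Q-ng_s^{\hat\pi}\|^2\le2n/p_s$. The map $Q\mapsto(|Q|-n\varepsilon_s)_+$ is $1$-Lipschitz, so (6) and (7) finish the proof.

**Proof of (c).** Fix $y$, write $t_i=t(X_i)$, and let
$$A_i=\kappa^2I+\sum_{i'\le i:\,y_{i'}=y}t_{i'}t_{i'}^\top .$$
Consider a round with $y_i=y$. For $z\in\mathcal Z$ put $d=z-z_i(y)$. Optimality of $z_i(y)$ gives $F^y_{i-1}(z)\le\max_{\mathcal Z} F^y_{i-1}-d^\top A_{i-1}d$. Since $|1-2a_i|\le2$,
$$F_i^y(z)-\max_{\mathcal Z} F^y_{i-1}\le a_i-a_i^2+(1-2a_i)\langle d,t_i\rangle-d^\top A_id\le a_i-a_i^2+t_i^\top A_i^{-1}t_i .$$
Let $n_y$ be the number of such rounds. Summing over them, and using Lemma F.3 and $\kappa^2\|z\|^2\le\frac14$, we get
$$n\,\chi(\tilde g(y),\tilde\Sigma(y))\le\tfrac14+\sum_{i:\,y_i=y}(a_i-a_i^2)+K\log(1+n_y).$$
Sum over $y$, and apply concavity of the logarithm and Lemma 3.2. ∎

## C Proofs of statistical guarantees

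### Proof of Theorem 5.1

The risk bound is Lemma 3.2. The bound on $\mathcal V$ follows from Lemma 4.1(b), because $\sigma^2\ge K^2-K$ implies $\sum_s1/p_s=\sigma^2+K\le2\sigma^2$.

For the last bound, apply Lemma 4.1(a) with $H=h$, for which $\Phi_hg_s^{\hat\pi}=g_s^{\hat\pi}$. It remains to show that
$$\sum_y\sqrt{\mathbf EV_T(y)}\le C\sqrt{N_sT/p_s}.$$
If $B<\infty$, this follows from Cauchy–Schwarz and $|\mathcal Y|\le2B/h+3$.

If $B=\infty$, let $m=\mathbb E\eta(X)$. The constant $m$ belongs to $\Pi$, so $\mathbf E\mathcal R(\hat\pi)\le v+h^2$ and $\sum_i\mathbf E(y_i-m)^2\le4T(v+h^2)$. Put $b=hN_s$, so that $b^2=(v+h^2)/p_s$, and let $\omega(y)=1+(y-m)^2/b^2$. Then
$$\sum_y\omega(y)\mathbf EV_T(y)\le\frac{2T}{p_s}+\frac{4T(v+h^2)}{p_s^2b^2}=\frac{6T}{p_s},\qquad\sum_{y\in h\mathbb Z}\frac1{\omega(y)}\le1+\frac1h\int\frac1\omega\le5N_s .$$
Cauchy–Schwarz concludes. ∎

### Proof of Theorem 5.2

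In this proof $C$ depends only on $p$. Put $\psi=\sqrt{L/T}$, $n'=T-n$ and $N=|\mathcal Y|$. We have $r\ge2$, $L\ge r^{16}$ and $\psi\le r^{-8}$. Since $\mathcal R^\star\le B^2/p_{\min}^2$,
$$N\le3Lr,\qquad\min(n,n')\ge\frac T{2r},\qquad\frac T{n'}\le1+\frac Cr,\qquad\ell\le C\log L\le\frac{C\sqrt L}r.\tag{9}$$

**Part I: risk.** Given $(X,Z)$, the perturbation in step 4 is centered. Therefore
$$\mathbf E\mathcal R(\hat\pi)\le\mathcal R^\star+h^2+\Big(1-\frac1r\Big)\Delta+2\theta\frac{H^2}4=\mathcal R^\star+\Delta\Big(1+\frac1{r^2}-\frac1{2r}\Big)\le\mathcal R^\star+\Delta.$$

**Part II: decomposition of the gap.** Define
$$g(y)=\mathbb E[\pi_0(y\mid X)t(X)],\qquad\Sigma(y)=\mathbb E[\pi_0(y\mid X)t(X)t(X)^\top],\qquad\xi(y)=\hat g(y)-\Sigma(y)\hat\beta_y .$$
Before the noise is added, the first branch of step 4 carries the gap
$$e(y)=(1-\theta)\big(g(y)-\Sigma(y)\hat\beta_y\big)=(1-\theta)\big(g(y)-\hat g(y)+\xi(y)\big).$$
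Thus $g_s^{\hat\pi}=k*e_s+\Phi_H(g_s-e_s)$, and
$$2\,\mathcal U_s(\hat\pi)\le\|k*(\hat g_s-g_s)\|_1+\|\Phi_Hg_s\|_1+\|\Phi_H(\hat g_s-g_s)\|_1+2\sum_y\|\xi(y)\|.\tag{10}$$

**Part III: the leading term.** Condition on the pilot. For $w\in\mathbb R$, the value $k*(\hat g_s-g_s)(w)$ is the centered average of the i.i.d. variables $k(w-Z_i)t_s(X_i)$. By Lemma F.1, its mean absolute value is at most
$$c_1\sqrt{\frac{\mathbb E[k(w-Z)^2t_s(X)^2]}{n'}}+\frac{C}{n'\sqrt\Delta}.$$
It vanishes outside an interval of length $2(B+h+\sqrt{5\Delta})\le2B(1+3/L)$. Moreover,
$$\int\mathbb E[k(w-Z)^2t_s(X)^2]\,dw\le\frac{\sigma_s^2c_0}{\sqrt{(1-1/r)\Delta}} .$$
Integrating in $w$, and using Cauchy–Schwarz and (9),
$$\mathbf E\|k*(\hat g_s-g_s)\|_1\le\Big(1+\frac Cr\Big)c_1\sqrt{2c_0}\,\sigma_s\psi+C\psi^2\le\Big(2c_\star+\frac Cr\Big)\sigma_s\psi .$$
It remains to bound the expectation of each other term of (10) by $C\psi/\sqrt r$.

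**Part IV: the coarse terms.** Rounding $\mathcal Y$ by $\Phi_H$ reaches at most $CL/r^2$ points. Lemma 4.1(a), Cauchy–Schwarz and (9) give
$$\mathbf E\|\Phi_Hg_s\|_1\le C\frac{\ell+\sqrt L/r}{\sqrt n}\le\frac{C\psi}{\sqrt r}.$$
Also $\mathbf E\|\Phi_H(\hat g_s-g_s)\|^2\le\sigma_s^2/n'$, so $\mathbf E\|\Phi_H(\hat g_s-g_s)\|_1\le C\psi/r$.

**Part V: the rebalancing error.** Put $\rho=\theta/(3\kappa)$. For a positive semidefinite matrix $A$, the minimax theorem gives
$$\min_{\|\beta\|\le\rho}\|b-A\beta\|=\max_{\|z\|\le1}\{\langle z,b\rangle-\rho\|Az\|\}\le\max_{\|z\|\le1}\{\langle z,b\rangle-\rho z^\top Az\}\le\frac{\chi(b,A)}\rho,$$
where the last step uses $\rho z\in\mathcal Z$.

Fix $y$ and omit it. Let $\beta_1,\beta_2,\beta_3$ attain this minimum for the pairs $(\hat g-g,\Sigma)$, $(g-\tilde g,\Sigma)$ and $(\tilde g,\tilde\Sigma)$. Their sum is admissible in step 3. Comparing $\hat\beta$ with this sum gives
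$$\|\xi\|\le\frac{\chi(\hat g-g,\Sigma)+\chi(g-\tilde g,\Sigma)+\chi(\tilde g,\tilde\Sigma)}\rho+\rho\|\tilde\Sigma-\Sigma\|+6\rho\|\hat\Sigma-\Sigma\|.\tag{11}$$

We first bound $\chi(g-\tilde g,\Sigma)$. Put $\zeta_i=\mathbb 1\{y_i=y\}t(X_i)$ and
$$M_i=\sum_{i'\le i}\big(\mathbf E[\zeta_{i'}\mid\mathcal F_{i'-1}]-\zeta_{i'}\big),\qquad A_i=\kappa^2I+\sum_{i'\le i}\mathbf E[\zeta_{i'}\zeta_{i'}^\top\mid\mathcal F_{i'-1}].$$
Then $M_n=n(g-\tilde g)$ and $A_n=\kappa^2I+n\Sigma$. Completing the square,
$$n\chi(g-\tilde g,\Sigma)\le\tfrac14+\tfrac14M_n^\top A_n^{-1}M_n .$$
The matrices $A_i$ are predictable and increasing, so
$$\mathbf E[M_i^\top A_i^{-1}M_i\mid\mathcal F_{i-1}]\le M_{i-1}^\top A_{i-1}^{-1}M_{i-1}+\operatorname{tr}\big(A_i^{-1}(A_i-A_{i-1})\big).$$
Since $\Sigma\preceq\kappa^2\,\mathbb E[\pi_0(y\mid X)]\,I$, Lemma F.3 gives
$$\mathbf EM_n^\top A_n^{-1}M_n\le K\,\mathbf E\log\big(1+n\,\mathbb E\pi_0(y\mid X)\big).$$
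Summing over $y$ and using concavity,
$$\mathbf E\sum_y\chi(g-\tilde g,\Sigma)\le\frac{N+NK\log(1+n/N)}{4n}.$$
The same argument on the second sample, conditionally on the pilot, bounds $\mathbf E\sum_y\chi(\hat g-g,\Sigma)$ with $n'$ in place of $n$. Lemma 4.1(c) bounds the third sum. By (9) and monotonicity of $N\mapsto N\log(1+n/N)$, each of the three is at most $Cr^2\psi^2\log(1+\psi^{-2})$.

Orthogonality of increments gives $\sum_y\mathbf E\|\tilde\Sigma-\Sigma\|^2\le\kappa^4/n$. Hence
$$\mathbf E\sum_y\|\tilde\Sigma-\Sigma\|\le\kappa^2\sqrt{N/n}\le Cr\psi,$$
and the same bound $Cr\psi$ holds for $\hat\Sigma$. Inserting these estimates in (11),
$$\mathbf E\sum_y\|\xi(y)\|\le Cr^7\psi^2\log(1+\psi^{-2})+Cr^{-4}\psi\le\frac{C\psi}{\sqrt r},$$
because $\psi\log(1+\psi^{-2})\le C\psi^{15/16}\le Cr^{-15/2}$. ∎

## D Proof of the lower bound

Split $[-B,B]$ into $M$ equal cells with midpoints $u_1,\dots,u_M$. The next lemma says that an accurate kernel cannot mix many cells.

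**Lemma D.1.** *Let $f_1,\dots,f_M$ be probability densities with respect to a measure $\nu$ on $\mathbb R$, and let $0\le m_j\le1/M$. Put $m=\sum_jm_j$ and $d=\sum_jm_j\int(y-u_j)^2f_j\,d\nu$. Then*
$$\int\Big(\sum_jm_jf_j^2\Big)^{1/2}d\nu\ge\sqrt{2Bc_0}\;m^{5/4}\Big(d+\frac{B^2}{3M^2}\Big)^{-1/4}.$$

*Proof.* For fixed $y$, let $F$ equal $Mm_jf_j(y)/(2B)$ on cell $j$ and zero outside $[-B,B]$. Then $2B\int F^2\le\sum_jm_jf_j(y)^2$, and
$$\int F=\sum_jm_jf_j(y),\qquad\int(u-y)^2F(u)\,du=\sum_jm_jf_j(y)\Big((y-u_j)^2+\frac{B^2}{3M^2}\Big).$$
Apply Lemma F.2, take square roots, and integrate in $y$ using (15). ∎

### Proof of Theorem 5.3

The assumptions say that $r\to\infty$. As before, $\psi=\sqrt{L/T}$ and $C$ depends only on $p$. Take $q=p$ for (a), and $q=(\lambda_a)_a$ for (b).

Let $\hat\pi$ be $\Delta$-accurate. We may assume $|\widehat Y|\le B/p_{\min}$, since clipping increases neither risk nor unfairness. We may also assume that its worst-case unfairness is at most $c_\star\bar\sigma\psi$, since otherwise there is nothing to prove.

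**Part I: the prior.** Put $M_0=\lceil L/r\rceil$, $M=M_0r^2$ and $\alpha=r^6$. Divide $[M]$ into $M_0$ blocks of $r^2$ consecutive indices. The feature takes $KM$ values, labeled $(a,j)$. At $X=(a,j)$, set $S=a$ and $Y=\eta(X)=(q_a/p_a)u_j$, and let
$$\mathbb P(X=(a,j))=p_a\mu_{aj}.$$
Independently for each group $a$ and block $b$, draw $(M_0\mu_{aj})_{j\in b}$ from the Dirichlet law with all parameters equal to $\alpha$.

All these laws belong to the required class and share $\eta,\tau,p$. From now on, $\mathbf E$ also integrates over the prior. Since $\mu_{aj}$ has mean $1/M$ and variance at most $1/(M^2\alpha)$,
$$\mathbf E\sum_j|\mu_{aj}-1/M|\le r^{-3}.\tag{12}$$

**Part II: accuracy forces small displacements.** Define
$$D_a(\pi)=\sum_j\mu_{aj}\int(y-u_j)^2\,\pi(dy\mid a,j).$$
The identity $(y-cu)^2=c(y-u)^2+(1-c)y^2+(c^2-c)u^2$, with $c=q_a/p_a$, and the relation $\sum_a(p_a-q_a)=0$ give
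$$\mathcal R(\pi)=\sum_aq_aD_a(\pi)+\sum_a(p_a-q_a)\int y^2\,dg_a^\pi+R_0(\mu),$$
where $R_0(\mu)$ does not depend on $\pi$.

In each group and block, couple $\mu_a$ maximally with the uniform weights $1/M$. This defines a predictor $\pi_\mu$ whose output is uniform on $\{u_j\}$ in every group, so $\pi_\mu\in\Pi$. It moves the mass $\frac12\sum_j|\mu_{aj}-1/M|$ by at most $2B/M_0\le2r\sqrt\Delta$. By (12), $\mathbf ED_a(\pi_\mu)\le2\Delta/r$.

Accuracy gives $\mathbf E\mathcal R(\hat\pi)\le\mathbf E\mathcal R(\pi_\mu)+\Delta$. Therefore
$$\sum_aq_a\mathbf ED_a(\hat\pi)\le\Delta+\frac{2\Delta}r+CB^2\psi\,\|p-q\|_1=(1+o(1))\Delta.\tag{13}$$
Indeed, the last term is zero in (a). In (b) it is $o(\Delta)$, because $B^2\psi/\Delta=\sqrt{L^5/T}\to0$.

**Part III: the posterior.** Condition on the sample and on the internal randomness, so that $\hat\pi$ is fixed. The blocks remain independent Dirichlet vectors, with parameters
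$$\alpha_{aj}=\alpha+\#\{i:X_i=(a,j)\}.$$
Put $A_{ab}=\sum_{j\in b}\alpha_{aj}$. Unconditionally, $A_{ab}-r^2\alpha$ is binomial with parameters $T$ and $p_a/M_0$.

Take independent variables $\Gamma_{aj}\sim\mathrm{Gamma}(\alpha_{aj},1)$. For $j\in b$, represent the posterior by the first formula below, and define the other two quantities:
$$\mu_{aj}=\frac{\Gamma_{aj}}{M_0\sum_{j'\in b}\Gamma_{aj'}},\qquad\mu'_{aj}=\frac{\Gamma_{aj}}{M_0A_{ab}},\qquad\bar\mu_{aj}=\frac{\alpha_{aj}}{M_0A_{ab}} .$$
Here $\bar\mu_{aj}$ is the posterior mean of $\mu_{aj}$. We have
$$\sum_{j\in b}|\mu_{aj}-\mu'_{aj}|=\frac1{M_0}\Big|\frac{\sum_{j\in b}\Gamma_{aj}}{A_{ab}}-1\Big|,$$
whose posterior mean is at most $M_0^{-1}A_{ab}^{-1/2}$. The binomial bound $\mathbf E[1/(1+\mathrm{Bin}(T,x))]\le1/(Tx)$ then gives
$$\mathbf E\sum_j|\mu_{aj}-\mu'_{aj}|\le\sqrt{\frac{M_0}{Tp_a}}=o(\psi).\tag{14}$$

For $j\in b$, define
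$$m_{aj}=\min\Big\{\bar\mu_{aj},\frac1M\Big\}\min\Big\{1,\frac{Tp_a}{M_0A_{ab}}\Big\},\qquad m_a=\sum_jm_{aj}.$$
The posterior variance of $\mu'_{aj}$ is $\bar\mu_{aj}/(M_0A_{ab})\ge m_{aj}/(Tp_a)$. Moreover, by (12) and Jensen's inequality,
$$1-\mathbf Em_a\le\mathbf E\sum_j\Big|\bar\mu_{aj}-\frac1M\Big|+\frac1{M_0}\sum_b\mathbf E\Big|\frac{M_0A_{ab}}{Tp_a}-1\Big|\le r^{-3}+\frac{M\alpha}{Tp_a}+\sqrt{\frac{M_0}{Tp_a}} .$$
This tends to zero, because $M\alpha\le2Lr^7\le2Tr^{-9}$.

**Part IV: posterior uncertainty creates a gap.** Standardized Gamma variables of integer shape converge to the standard normal law in the Wasserstein distance $W_2$. This follows from the central limit theorem and the equality of second moments. We may thus write, independently over $(a,j)$,
$$\Gamma_{aj}=\alpha_{aj}+\sqrt{\alpha_{aj}}\,(\zeta_{aj}+\zeta'_{aj}),$$
where $\zeta_{aj}$ is standard normal and $\zeta'_{aj}$ is centered with variance at most $\omega_\alpha^2$. The number $\omega_\alpha$ depends only on $\alpha$ and tends to zero. We take $r$ large enough that $\omega_\alpha<c_1$.

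A shift does not decrease the mean absolute value of a centered normal variable. Hence, for all real coefficients $c_{aj}$, the posterior mean of $|\sum c_{aj}\mu'_{aj}|$ is at least
$$(c_1-\omega_\alpha)\Big(\sum_{a,j}c_{aj}^2\frac{m_{aj}}{Tp_a}\Big)^{1/2}.$$

Let $f_{aj}$ be the density of $\hat\pi(\cdot\mid a,j)$ with respect to $\nu=\sum_{a,j}\hat\pi(\cdot\mid a,j)$, and put $t_{sa}=\mathbb 1\{s=a\}/p_s-1$. Then
$$2\,\mathcal U_s(\hat\pi)=\int\Big|\sum_{a,j}p_at_{sa}\mu_{aj}f_{aj}\Big|\,d\nu,\qquad p_at_{sa}^2=\sigma_s^2\lambda_{sa},\qquad\sum_a\lambda_{sa}=1 .$$
Replace $\mu$ by $\mu'$ using (14), and apply the preceding bound at each $y$. Concavity of the square root yields
$$2\,\mathbf E\,\mathcal U_s(\hat\pi)\ge(c_1-\omega_\alpha)\frac{\sigma_s}{\sqrt T}\sum_a\lambda_{sa}\,\mathbf E\int\Big(\sum_jm_{aj}f_{aj}^2\Big)^{1/2}d\nu-o(\psi).$$

**Part V: conclusion.** Put $\bar D_a=\mathbf ED_a(\hat\pi)+B^2/(3M^2)$. Since $m_{aj}\le\bar\mu_{aj}$, the quantity $d$ of Lemma D.1 is at most the posterior mean of $D_a(\hat\pi)$. That lemma and (15) bound the last expectation from below by
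$$\sqrt{2Bc_0}\,(\mathbf Em_a)^{5/4}\bar D_a^{-1/4}.$$
Averaging over $s$ with weights $p_s$, and applying (15) once more,
$$\mathbf E\,\mathcal U(\hat\pi)+o(\psi)\ge(1-o(1))\,c_\star\bar\sigma\sqrt{\frac BT}\sum_a\lambda_a\bar D_a^{-1/4}\ge(1-o(1))\,c_\star\bar\sigma\sqrt{\frac BT}\,\frac{\big(\sum_a\lambda_a^{4/5}q_a^{1/5}\big)^{5/4}}{\big(\sum_aq_a\bar D_a\big)^{1/4}} .$$
By (13) and $M\ge Lr$, we have $\sum_aq_a\bar D_a\le(1+o(1))\Delta$. The numerator equals $\varrho(p)$ in (a) and $1$ in (b). All error terms are uniform in $\hat\pi$, and the supremum over the class is at least the average over the prior. ∎

### Proof of Corollary 5.4

For equal groups, $\bar\sigma=\sqrt{K-1}$ and $\varrho(p)=1$. Theorems 5.2 and 5.3(a) give the first claim.

For the second, note that $x=c^{4/5}T^{-2/5}$ solves $x=c\,x^{-1/4}T^{-1/2}$. For the upper bound, apply Theorem 5.2 with $c=c_\star\bar\sigma$ and $\Delta=B^2x$. For the lower bound, take $c=\varrho(p)c_\star\bar\sigma$ and $\Delta=B^2x$. A procedure either fails to be $\Delta$-accurate or, by Theorem 5.3(a), has worst-case unfairness at least $(1-o(1))x$. ∎

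## E Unknown $\eta$ and $\tau$

**Proof of Proposition 5.5.** We have $-1\le\hat t_s\le1/p_s-1$, so
$$\hat t_s^2\le\frac1{p_s}-1+\Big(\frac1{p_s}-2\Big)\hat t_s .$$
Together with $|\mathbb E\hat t_s|\le1$, this gives $\mathbb E\hat t_s^2\le2/p_s$. Also $\mathbb E|\hat t_s|\le\mathbb E|t_s|+1\le3$. Thus $\hat t$ and the enlarged levels satisfy (5).

For any $\pi$, the gaps computed with $\hat t_s$ and with $t_s$ differ by at most $e_s$ in $\|\cdot\|_1$. The feasible set of the plug-in problem therefore contains $\Pi$, and in particular the constants in $[-B,B]$. By Minkowski's inequality, its optimal value is at most $(\sqrt{\mathcal R^\star}+e_0)^2$.

The proof of Theorem 5.1 used only (5) and the feasibility of constants, so it applies to the plug-in problem. Returning to the true gap adds at most $e_s/2$ to $\mathcal U_s$. Returning to the true risk gives
$$\sqrt{\mathbf E\mathcal R(\hat\pi)}\le\sqrt{(\sqrt{\mathcal R^\star}+e_0)^2+h^2}+e_0\le\sqrt{\mathcal R^\star+h^2}+2e_0 .\qquad∎$$

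## F Auxiliary results

For nonnegative functions on any measure space, Hölder's inequality gives
$$\int a^{5/4}b^{-1/4}\ge\Big(\int a\Big)^{5/4}\Big(\int b\Big)^{-1/4},\tag{15}$$
where the integrand is zero wherever $a=0$.

**Lemma F.1 (Goldstein, 2010).** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. and centered, with variance $v>0$. The $W_1$ distance between $\sum_i\zeta_i/\sqrt{nv}$ and the standard normal law is at most $\mathbf E|\zeta_1|^3/(v^{3/2}\sqrt n)$. In particular, if $|\zeta_1|\le b$, then*
$$\mathbf E\Big|\sum_i\zeta_i\Big|\le c_1\sqrt{nv}+b ,$$
*and this last bound is trivial for $v=0$.*

**Lemma F.2 (Epanechnikov, 1969).** *For a nonzero integrable $F\ge0$ with finite second moment, and any $y\in\mathbb R$,*
$$\int F^2\ge c_0\Big(\int F\Big)^{5/2}\Big(\int(u-y)^2F(u)\,du\Big)^{-1/2}.$$

*Proof.* By translation and homogeneity, take $y=0$ and $\int F=1$. Let $d=\int u^2F$, and write $k_d=P_+$ with $P$ an even quadratic polynomial. Then
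$$\int Fk_d\ge\int FP=\int k_dP=\int k_d^2 .$$
Cauchy–Schwarz gives $\int F^2\ge\int k_d^2=c_0/\sqrt d$. ∎

**Lemma F.3.** *If $0\prec A_0\preceq\dots\preceq A_n$, then*
$$\sum_{i=1}^n\operatorname{tr}\big(A_i^{-1}(A_i-A_{i-1})\big)\le\log\frac{\det A_n}{\det A_0}.$$

*Proof.* By concavity of $\log\det$, the $i$-th term is at most $\log\det A_i-\log\det A_{i-1}$. ∎
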